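# When Is Control Worth Anything in a Random POMDP? A Phase Transition in the Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow planning under partial observability has been tested on sparse random MDPs whose $n$ states are merged into $m$ observations. In those tests, policies are computed and evaluated in an abstract MDP on the observations. We determine what can be earned in the partially observable process itself. The best history-dependent policy beats uniformly random play by $n^{-\alpha_\gamma+o(1)}$, with an explicit exponent. Below the critical discount factor $1/\sqrt{qm}$, where $q$ is the collision probability of one transition, the exponent is $1/2$ and the advantage is earned in the first few steps. Above it, the advantage is polynomially larger and is earned in a narrow window at a time of order $\log n$. A softmax policy with no lookahead attains the optimal exponent at every discount factor. Above the threshold, a deterministic finite-state controller needs polynomially many memory states to do so.

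## Introduction

The discount factor $\gamma$ is usually read as a planning horizon $1/(1-\gamma)$. Lowering it protects against model error (Jiang et al. 2015), at the price of a bias that depends on the structure of the problem (Jiang, Singh, and Tewari 2016). Lefebvre and Durand (2024) argue that partial observability lowers this price. They draw an MDP from the family $Fixed(n,d)$, merge its states into $m$ observations, and find that the bias and the Blackwell discount factor tend to shrink as $m$ decreases.

These measurements are made in an abstract MDP, where the belief is reset to the uniform distribution on the current observation at every step. In the Partially Observable MDP (POMDP) that it stands for, the hidden state persists and evidence about it accumulates. A distant reward is discounted, but it is also collected by a better informed agent. This suggests a question about the same benchmark: *how much is control worth in the POMDP itself, when is that value earned, and does it take lookahead or memory to earn it?*

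**Contributions.** We answer these questions for fixed $m$, $d$ and $\gamma$ as $n\to\infty$.

- We find the exact exponent of the optimal advantage over all history-dependent policies, and a critical discount factor at which it starts to change (Thm. 1).
- We show that the time at which the advantage is earned jumps from $O(1)$ to an explicit multiple of $\log n$ at this threshold (Thm. 2).
- We show that lookahead improves the expected advantage by at most a factor $n^{o(1)}$, while memory improves it by a power of $n$ above the threshold (Thm. 3).

The main difficulty is the upper bound. The agent knows the instance and may steer towards its atypical parts, over times long enough for the transition graph to stop looking like a tree.

## Random Partially Observable Setting

Fix integers $m,d\ge1$ and let $n=mN$. The $n$ states are split into $m$ fixed blocks $B_o$ of size $N$, and the agent observes the block of the current state. The actions are $+1$ and $-1$. Each pair $(s,a)$ receives the following data, all independent:

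- successors $X(s,a,1),\dots,X(s,a,d)$, uniform on the states;
- a vector of transition weights $p(s,a,\cdot)$, obtained by normalizing $d$ independent uniform variables on $[0,1]$;
- a reward $R(s,a)$, uniform on $[0,1]$.

We call $(s,a,j)$ a *slot*. Playing $a$ in $s$ selects slot $j$ with probability $p(s,a,j)$ and leads to $X(s,a,j)$. This is $Fixed(n,d)$ with a balanced abstraction. The results also hold if each pair must have $d$ distinct successors (Appendix A).

The initial state is uniform. A policy may depend on the whole instance, and maps each history $H=(o_0,a_0,\dots,a_{t-1},o_t)\in\mathcal H_t$ to a distribution over actions. Unlike in the general formalism of Lefebvre and Durand (2024), rewards are not part of the history. On this benchmark an observed reward would almost surely reveal the state that produced it.

We write $\mathbb E_\pi$ for expectation over trajectories and $\mathbf E$ for expectation over instances. Unless stated otherwise, constants may depend on $m$, $d$ and $\gamma\in(0,1)$.

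**Definition 1 (Value of control).** Let $J_\gamma(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tR(S_t,A_t)$, let $\pi_{\rm unif}$ play uniformly at random, and let $r=R-\frac12$. Define
$$\mathrm{Adv}_\gamma(\pi)=J_\gamma(\pi)-J_\gamma(\pi_{\rm unif}),\qquad \mathrm{Adv}^*_\gamma=\sup_\pi \mathrm{Adv}_\gamma(\pi),\qquad G_t=\sup_\pi\big|\mathbb E_\pi\, r(S_t,A_t)\big| .$$

Thus $G_t$ bounds what any policy can gain at time $t$, and $0\le\mathrm{Adv}^*_\gamma\le2\sum_t\gamma^tG_t$.

The action variation of Jiang, Singh, and Tewari (2016) equals $2$ on the underlying MDP with high probability, so a finer structural parameter is needed.

**Definition 2 (Concentration rate).** For one weight vector $(p_1,\dots,p_d)$ and $\theta\in[1,2]$, let
$$\Psi(\theta)=\log\Big(m^{\theta-1}\,\mathbf E\sum_{j}p_j^\theta\Big),\qquad I(\theta)=\theta\Psi'(\theta)-\Psi(\theta),\qquad q=\mathbf E\sum_jp_j^2 .$$

The factor $m^{\theta-1}$ measures how an observation concentrates the belief, and $\mathbf E\sum_jp_j^\theta$ measures how a transition spreads it. The function $\Psi$ is convex, with $\Psi(1)=0$ and $\Psi(2)=\log(qm)$.

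**Definition 3 (Critical discount factor).** Let $\gamma_c=1/\sqrt{qm}$. If $\gamma\le\gamma_c$, set $\theta_\gamma=2$. Otherwise, let $\theta_\gamma$ be the root in $(1,2)$ of
$$\Psi(\theta)=\theta\log(1/\gamma).\tag{1}$$
In both cases set $\alpha_\gamma=1-1/\theta_\gamma$.

For $\gamma>\gamma_c$, the convex function $\Psi(\theta)+\theta\log\gamma$ is negative at $1$ and positive at $2$, so the root exists and is unique. Convexity also gives $0<\Psi(\theta_\gamma)\le(\theta_\gamma-1)\Psi'(\theta_\gamma)$, hence $I(\theta_\gamma)>0$.

## The Value of Control

### Bounding the Gain of Every Policy

The first estimate holds for all $n$ and $t$ (see Appendix B). Write $\Psi^+=\max(\Psi,0)$.

**Lemma 1 (Gain at time $t$).** There is $C=C(m)$ such that, for all $n$, $t\ge0$ and $\theta\in[1,2]$,
$$\mathbf E\,G_t\le e^{C\sqrt{t+1}}\;n^{1/\theta-1}\,e^{t\Psi^+(\theta)/\theta}.$$

The agent can choose among doubly exponentially many depth-$t$ decision trees, yet this freedom is absorbed by the factor $e^{C\sqrt{t+1}}$.

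### Finding Concentrated Beliefs

A *route* for $H\in\mathcal H_t$ is a sequence $\omega=(s_0,j_0,\dots,j_{t-1},s_t)$ with $s_u\in B_{o_u}$. It is *present* if $X(s_u,a_u,j_u)=s_{u+1}$ for all $u<t$. Its *weight* is
$$\rho(\omega)=\prod_{u<t}m\,p(s_u,a_u,j_u).$$
Let $W_H(s)$ be the total weight of the present routes for $H$ that end at $s$. The belief after $H$ is $b_H=W_H/\|W_H\|_1$.

Above the threshold, this vector develops a large coordinate whatever the agent does (see Appendix C).

**Lemma 2 (Heavy states).** Let $\gamma>\gamma_c$ and $\varepsilon>0$. There is a deterministic $t=O(\log n)$ such that, with probability $1-o(1)$,
$$\min_{H\in\mathcal H_t}\gamma^t\|W_H\|_\infty\ge n^{1/\theta_\gamma-\varepsilon}.$$

A concentrated belief can be exploited without planning.

**Definition 4 (Myopic softmax policy).** For $\lambda\in(0,1]$, let
$$\pi_\lambda(a\mid H)\ \propto\ \exp\left(\frac{\langle b_H,R(\cdot,a)\rangle}{\lambda\|b_H\|_2}\right),$$
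with uniform play if $W_H=0$.

This policy does not depend on $\gamma$. As $\lambda\to0$, it becomes optimal for discount factor $0$. Appendix D proves the following.

**Lemma 3 (Myopic gain).** There is an absolute constant $c>0$ such that, for any fixed transitions and every $t$, averaging over the rewards gives
$$\mathbf E_R\,\mathbb E_{\pi_\lambda}r(S_t,A_t)\ \ge\ \frac{c\,\lambda}{(t+1)^2N}\min_{H\in\mathcal H_t}\|W_H\|_2 .$$

### A Phase Transition in the Discount Factor

The upper and lower bounds have the same exponent (see Appendix E).

**Theorem 1 (Value of control).** For every $\gamma\in(0,1)$,
$$\mathbf E\,\mathrm{Adv}^*_\gamma=n^{-\alpha_\gamma+o(1)}.$$
If $\gamma<\gamma_c$, then $\mathbf E\,\mathrm{Adv}^*_\gamma=\Theta(n^{-1/2})$. If $\gamma>\gamma_c$, then $\alpha_\gamma<1/2$, and $\log\mathrm{Adv}^*_\gamma/\log n\to-\alpha_\gamma$ in probability.

**Theorem 2 (When the advantage is earned).**

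(a) If $\gamma<\gamma_c$, there are $c,C>0$ such that $\sum_{t\ge T}\gamma^t\,\mathbf E\,G_t\le Ce^{-cT}n^{-1/2}$ for all $T$.

(b) If $\gamma>\gamma_c$, let $t_\gamma=\log n/I(\theta_\gamma)$. For every $\varepsilon\in(0,1)$ there is $c>0$ such that
$$\sum_{t:\,|t-t_\gamma|>\varepsilon t_\gamma}\gamma^t\,\mathbf E\,G_t=O(n^{-\alpha_\gamma-c}).$$

Above the threshold, $1/(1-\gamma)$ therefore does not describe when control pays. Any fixed multiple of that horizon contains a vanishing share of the optimal expected advantage.

## Shallow Planning Versus Short Memory

A late payoff does not call for a long lookahead, but it does call for memory. A *deterministic controller with $L$ memory states* starts from a fixed memory state and maps each pair (memory, observation) to an action and a new memory state. Let $\Pi_L$ be the set of these controllers.

**Theorem 3 (Lookahead and memory).**

(a) For every $\gamma$, uniformly in $\lambda\in(0,1]$,
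$$\mathbf E\,\mathrm{Adv}_\gamma(\pi_\lambda)\ge\lambda\, n^{-o(1)}\,\mathbf E\,\mathrm{Adv}^*_\gamma .$$
If $\gamma<\gamma_c$, the factor $n^{-o(1)}$ can be replaced by a positive constant.

(b) For every $L\ge1$,
$$\mathbf E\max_{\pi\in\Pi_L}\mathrm{Adv}_\gamma(\pi)\le\frac{C}{(1-\gamma)^2}\sqrt{\frac{mL\log(2L)}{n}},$$
where $C$ is an absolute constant.

The proof is in Appendix F. For $\gamma>\gamma_c$, a controller that attains the optimal exponent needs $L\ge n^{1-2\alpha_\gamma-o(1)}$. In particular, a deterministic policy based on a window of recent history needs a window of length $\Omega(\log n)$.

A deterministic policy planned in the abstract MDP belongs to $\Pi_1$. Above the threshold, it earns at most a fraction $n^{\alpha_\gamma-1/2+o(1)}$ of the optimal expected advantage, whichever discount factor it was planned with. The myopic softmax policy on the true belief thus beats even the Blackwell optimal abstract policy by a power of $n$.

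## Numerical Illustration

**Deterministic transitions.** For $d=1$ and $m\ge2$, we have $\Psi(\theta)=(\theta-1)\log m$. Hence
$$\gamma_c=m^{-1/2},\qquad \alpha_\gamma=\min\Big\{\frac12,\frac{\log(1/\gamma)}{\log m}\Big\},\qquad t_\gamma=\log_mn .$$

**Three successors.** Lefebvre and Durand (2024) use $d=3$, for which
$$q=3\int_0^1u^2\log\frac{(1+u)^2}{u(2+u)}\,du=2+12\log2-9\log3\approx0.430 .$$

| $m$ | 1 | 2 | 3 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| $\gamma_c$ | $>1$ | $>1$ | 0.880 | 0.762 | 0.622 | 0.539 | 0.482 |

Three observations suffice for a transition, and $\gamma=0.9$ already lies above it. These values describe large $n$, whereas their experiments use $n=10$.

**Long horizons.** Let $h=-\mathbf E\sum_jp_j\log p_j$, so that $\Psi'(1)=\log m-h$. By Eq. 1 and convexity, $\alpha_\gamma\to0$ as $\gamma\to1$ if $\log m>h$, while $\alpha_\gamma$ stays bounded away from $0$ if $\log m<h$. For $d=3$, the first case holds for every $m\ge3$.

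## Related Work

**Planning horizon.** Jiang et al. (2015), Jiang, Singh, and Tewari (2016), and Lefebvre and Durand (2024) give upper bounds on the loss from a smaller discount factor. Worst-case bounds on the Blackwell discount factor under full observability appear in Grand-Clément and Petrik (2023), Gaubert, Grand-Clément, and Katz (2025), and Allamigeon et al. (2026). Laidlaw, Russell, and Dragan (2023) show that acting greedily on the action values of the random policy often works well in MDP benchmarks. One step of that rule appears in Appendix E. We know of no earlier matching bounds on the optimal value of this random POMDP.

**Partial observability.** It is well known that an aggregated MDP can misrepresent the underlying process (Singh, Jaakkola, and Jordan 1994; Hutter 2014). Golowich, Moitra, and Rohatgi (2022) prove that short windows suffice under an observability condition, which fails when $m<n$. Kutay, Eryilmaz, and Shroff (2026) give general lower bounds on the loss of finite-memory controllers. Thm. 3 gives an explicit polynomial memory requirement on random instances.

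**Tracking and random graphs.** Transitions in the ability to track an uncontrolled walker have been studied through directed polymers (Kim and Lamacraft 2024; Gerbino et al. 2025). The conditions $\Psi'(1)=0$ and $\Psi(2)=0$ are the classical nondegeneracy and square-integrability thresholds of multiplicative cascades (Kahane and Peyrière 1976). Eq. 1 is a tail-index equation of the type introduced by Kesten (1973), which also governs PageRank recursions (Jelenković and Olvera-Cravioto 2012). What we add is that this index determines the value under optimal control, on a finite graph whose edges are reused over time. Bounding high moments by generating many walkers one after another is a technique we take from Bordenave, Caputo, and Salez (2018).

## Conclusion

On large instances of the benchmark, the value of control has a phase transition at $\gamma_c=1/\sqrt{qm}$. The results support shallow planning, since lookahead does not change the exponent. They also show that the abstract MDP misses almost all of the attainable advantage above the threshold, because it discards the history.

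**Limitations and future work.** Thm. 3(a) compares orders of magnitude, so lookahead may still improve the advantage by a constant or subpolynomial factor. It gives the optimal exponent for any temperature $\lambda=n^{-o(1)}$, but does not cover the exactly greedy policy $\lambda=0$. We take $n\to\infty$ at fixed $\gamma$ and $m$, from a uniform initial state. The average-reward criterion, a growing number of observations, and noisy reward feedback remain open.

## Appendix A: Notation and Conventions

For $H\in\mathcal H_t$, let $H_u$ be its prefix up to $o_u$. Policies are defined on all $m(2m)^t$ histories of length $t$, including impossible ones. Therefore
$$\nu_\pi(H)=m^{-(t+1)}\prod_{u<t}\pi(a_u\mid H_u)$$
is a probability distribution on $\mathcal H_t$. For a present route $\omega$ for $H$,
$$\mathbb P_\pi(\text{history }H,\ \text{route }\omega)=\nu_\pi(H)\,\rho(\omega)/N.\tag{2}$$

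Let $\xi,\xi_0,\xi_1,\dots$ be i.i.d. with law given by $\mathbf E f(\xi)=\mathbf E\sum_jp_jf(mp_j)$. Then $\mathbf E\,\xi^{\theta-1}=e^{\Psi(\theta)}$.

Write $r(s,a)=\bar r(s)+a\Delta(s)$. The pairs $(\bar r(s),\Delta(s))$ are independent across states, with density $2$ on $\{|x|+|y|\le\frac12\}$. In particular, $\mathbf E[\bar r\mid\Delta]=0$.

Requiring distinct successors amounts to conditioning on an event that depends only on $X$ and has probability tending to $e^{-d(d-1)}$. All our upper bounds come from expectations of nonnegative variables, which this conditioning increases by at most a factor depending on $d$. Lemma 2 still holds with probability $1-o(1)$, and the other lower-bound arguments condition on the transitions. Hence all results carry over.

## Appendix B: Proof of Lemma 1

Fix $t$ and $\theta$, and set
$$\Lambda=\big(Ne^{t\Psi^+(\theta)}\big)^{1/\theta}\ge1,\qquad k=2\lceil\sqrt{t+1}\,\rceil,\qquad K=k(t+1)^3 .$$
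It suffices to prove $\mathbf E\,G_t\le e^{C\sqrt{t+1}}\Lambda/N$. Since $G_t\le\frac12$, this is immediate for large $C$ unless
$$2^{k+1}Km\Lambda\le N,\tag{3}$$
which we now assume.

**Step 1: removing the policy.** The *peak* $\mu(\omega)\ge1$ of a route is the largest product of its factors $mp$ over a possibly empty interval of consecutive steps. A route of length $u\le t$ is called

- *admissible* if $s_0,\dots,s_{u-1}$ are distinct;
- *good* if $s_0,\dots,s_u$ are distinct and $\mu(\omega)\le\Lambda$;
- *failing* if it is not good but its prefix of length $u-1$ is good.

Routes of length $0$ are good. Good and failing routes are admissible and have peak at most $m\Lambda$. Define
$$Z_{H,a}=\sum_{\omega\text{ good, present}}\rho(\omega)\,r(s_t,a)\quad(H\in\mathcal H_t),\qquad F_H=\sum_{\omega\text{ failing, present}}\rho(\omega)\quad(H\in\mathcal H_u).$$
A route of length $t$ is either good or has a failing prefix. By Eq. 2,
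$$N G_t\le\max_{H\in\mathcal H_t,\,a}|Z_{H,a}|+\sum_{u=1}^t\max_{H\in\mathcal H_u}F_H.\tag{4}$$
Let $Z$ be any one of the variables $Z_{H,a}$ or $F_H$. We will show that
$$(\mathbf E Z^k)^{1/k}\le k^2\,2^{k+1}Km\Lambda.\tag{5}$$

**Step 2: connected families.** Write $Z=\sum_\omega Y(\omega)$, summing over the admissible routes for the fixed history, whose length is $u\le t$. Each $Y(\omega)$ depends only on the data attached to the states of $\omega$, and
$$|Y(\omega)|\le\rho(\omega)\,\mathbf 1\{\omega\text{ present},\ \mu(\omega)\le m\Lambda\}.$$
Call two routes adjacent if they share a state, and let
$$C_l=\sum_{(\omega_1,\dots,\omega_l)\text{ connected}}\Big|\mathbf E\prod_{i\le l}Y(\omega_i)\Big| .$$
Different connected components of a tuple depend on independent data. Hence
$$\mathbf E Z^k\le\sum_{\text{partitions }\mathcal P\text{ of }\{1,\dots,k\}}\ \prod_{P\in\mathcal P}C_{|P|}.$$
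There are at most $k^k$ partitions, so Eq. 5 follows from
$$C_l\le(k\,2^{k+1}Km\Lambda)^l\qquad(1\le l\le k).\tag{6}$$

**Step 3: one route.** An admissible route is present with probability $n^{-u}$, and its steps use independent weight vectors. There are at most $N^{u+1}$ state sequences. So, for $f\ge0$,
$$\sum_{\omega\text{ admissible}}\mathbf E\big[\mathbf 1\{\omega\text{ present}\}\rho(\omega)f(\mu(\omega))\big]\le N\,\mathbf E f(\mu),\tag{7}$$
where $\mu$ is the peak of $(\xi_0,\dots,\xi_{u-1})$. If $s_u$ must repeat an earlier state, the factor $N$ on the right becomes $u$. Bounding a maximum over intervals by a sum gives
$$N\,\mathbf E\mu^{\theta-1}\le N(t+1)^2e^{t\Psi^+(\theta)}=(t+1)^2\Lambda^\theta.\tag{8}$$

For $Z=Z_{H,a}$ we have $C_1=0$, since the rewards are centered and independent of the transitions. For $Z=F_H$, a failing route either has peak above $\Lambda$ or ends at a repeated state. Markov's inequality and Eq. 8 then give $C_1\le(t+1)^2\Lambda+t\le K\Lambda$. This proves Eq. 6 for $l=1$.

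**Step 4: adding a route.** Condition on all the weights $p$. Fix fewer than $k$ admissible routes that can be present simultaneously, and condition on their presence. Let $U$ be their set of states, so that $|U|\le D:=k(t+1)$. Call the slots they use *old*. The successors of old slots are now determined, and all other successors remain independent and uniform. Let $\deg(s)$ be the number of old slots at $s$, and put
$$\beta=\sum_{s\in U}(\deg(s)-1)^+ .$$

A *visit* of a further admissible route $\omega$ is a maximal interval of times during which its states lie in $U$ and are joined by old slots. A visit may consist of a single time. We claim that, for $w\ge1$ and $x\ge1$,
$$\sum_{\substack{\omega\text{ with }w\text{ visits}\\ \mu(\omega)\le x}}\rho(\omega)\,\mathbf P(\omega\text{ present}\mid\text{conditioning})\le2^\beta N\,(Kx/N)^w.\tag{9}$$

To see this, first fix the time intervals of the visits, in at most $(t+1)^{2w}$ ways. Next select one old slot at each state that has any, in $\prod_s\max(1,\deg s)\le2^\beta$ ways. An admissible route leaves each state at most once, so all its old steps agree with some selection.

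The product of the factors $mp$ within each visit is at most $x$, for a total of at most $x^w$. Now sum over the steps, from the last to the first, ignoring any remaining constraints:

- An old step is determined by the selection and contributes at most $1$.
- A step using a new slot and ending outside $U$ contributes at most $\sum_jmp_j\cdot N/n=1$.
- A step using a new slot and ending in $U$ contributes at most $\sum_jmp_j\cdot D/n=D/N$.
- The initial state contributes at most $N$, or at most $D=N\cdot(D/N)$ if it lies in $U$.

Each new slot costs a factor $1/n$ because the slots of $\omega$ are distinct. The start of each visit produces one factor $D/N$. The sum is therefore at most $(t+1)^{2w}2^\beta N(Dx/N)^w$, which is Eq. 9.

Adding $\omega$ to the family increases $\beta$ by at most $w$. Indeed, a state of $U$ gains a slot only at the end of a visit, and a state outside $U$ gains at most one slot. A single admissible route has $\beta=0$.

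**Step 5: summing a connected family.** Let $2\le l\le k$. Given the weights, any connected $l$-tuple can be reordered so that $\omega_1$ has the largest peak and every later route meets an earlier one. This costs a factor $l!$. Put $x=\mu(\omega_1)\le m\Lambda$, and let $w_i\ge1$ be the number of visits of $\omega_i$ to the earlier routes.

Apply Eq. 9 to $\omega_l,\dots,\omega_2$ in turn. For given $w_2,\dots,w_l$, these routes contribute at most
$$\prod_{i=2}^l2^{w_2+\dots+w_{i-1}}N(Kx/N)^{w_i}\le\prod_{i=2}^lN\,(2^kKx/N)^{w_i}.$$
By Eq. 3, $2^kKx/N\le\frac12$. Summing over the $w_i$ therefore gives at most $(2^{k+1}Kx)^{l-1}$. Since $l\ge2\ge\theta$, Eqs. 7 and 8 yield
$$C_l\le l!\,(2^{k+1}K)^{l-1}N\,\mathbf E\big[\mu^{l-1};\,\mu\le m\Lambda\big]\le l!\,(2^{k+1}K)^{l-1}(m\Lambda)^{l-\theta}(t+1)^2\Lambda^\theta .$$
As $l!\le k^l$ and $(t+1)^2\le K$, this proves Eq. 6, and hence Eq. 5.

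**Step 6: conclusion.** Each maximum in Eq. 4 has at most $(2m)^{t+1}$ terms, and $k$ is even. Therefore
$$\mathbf E\,G_t\le(t+1)(2m)^{(t+1)/k}\,k^2\,2^{k+1}Km\,\Lambda/N\le e^{C\sqrt{t+1}}\Lambda/N.\qquad\square$$

## Appendix C: Proof of Lemma 2

Write $\theta=\theta_\gamma$, $v=\Psi'(\theta)$ and $I=I(\theta)>0$. Fix $\delta\in(0,\frac12)$.

**One stage on a tree.** Take a $d$-ary tree of depth $\ell$, with independent weight vectors at its internal nodes and independent uniform states at its non-root nodes. Prescribe $\ell$ observations. A leaf *qualifies* if the path to it has these observations and has weight at least $e^{\ell(v-\delta)}$. With $\Xi=\xi_0\cdots\xi_{\ell-1}$, the expected number of qualifying leaves is $\mathbf E[\Xi^{-1};\ \Xi\ge e^{\ell(v-\delta)}]$.

Tilt each $\xi_i$ by the density $\xi_i^{\theta-1}e^{-\Psi(\theta)}$. Under the tilted law $\tilde{\mathbf P}$, the mean of $\log\xi_i$ is $v$. The expectation above equals
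$$e^{\ell\Psi(\theta)}\,\tilde{\mathbf E}\big[\Xi^{-\theta};\ \Xi\ge e^{\ell(v-\delta)}\big]\ \ge\ e^{-\ell(I+2\delta)}\,\tilde{\mathbf P}\big(|\ell^{-1}\log\Xi-v|\le\delta\big).$$
By the law of large numbers, we can fix $\ell$ so that this is at least $4z$, where $z=e^{-\ell(I+3\delta)}<1$.

**Chaining the stages.** Let $n_i=\lceil n^{1-\delta}z^i\rceil$. Let $J$ be the largest integer with $n^{1-\delta}z^J\ge n^\delta$, and put
$$t=J\ell=\frac{1-2\delta}{I+3\delta}\log n+O(1).$$
Fix $H\in\mathcal H_t$. Declare $n_0$ states of $B_{o_0}$ to be *active* and *seen*.

At stage $i=0,\dots,J-1$, process the $n_i$ active states one at a time. For each, reveal its depth-$\ell$ tree under the next $\ell$ actions of $H$, marking every successor drawn as seen. Abort that tree as soon as a draw hits a state already seen. If the tree is completed, collect the leaves that qualify for the next $\ell$ observations. Keep $n_{i+1}$ of the collected leaves as the next active states. The transition data of an active state remain unrevealed until it is processed.

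Only $O(n^{1-\delta}\log n)$ states are ever seen. Given the past, each tree can thus be coupled to agree with the ideal tree with probability $1-o(1)$. The number of leaves it contributes lies in $[0,d^\ell]$ and, for large $n$, has conditional mean at least $3z$. By Azuma's inequality, stage $i$ collects at least $2zn_i\ge n_{i+1}$ leaves, except with probability at most $\exp(-z^2n^\delta/(2d^{2\ell}))$.

There are $O(\log n)$ stages and $n^{O(1)}$ histories. With probability $1-o(1)$, every $H\in\mathcal H_t$ therefore has a present route of weight at least $e^{t(v-\delta)}$. Eq. 1 gives $v+\log\gamma=I/\theta$, so
$$\gamma^t\|W_H\|_\infty\ge e^{t(I/\theta-\delta)}\ge n^{1/\theta-\varepsilon}$$
for $\delta$ small enough and $n$ large. $\square$

## Appendix D: Proof of Lemma 3

Let $z_H=\langle W_H,\Delta\rangle/\|W_H\|_2$, with $z_H=0$ if $W_H=0$. Then
$$\pi_\lambda(a\mid H)=\tfrac12\big(1+a\tanh(z_H/\lambda)\big),$$
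whose logarithm is $(2/\lambda)$-Lipschitz in $z_H$. Write $\nu=\nu_{\pi_\lambda}$. The policy depends on the rewards only through $\Delta$, and $\mathbf E[\bar r\mid\Delta]=0$. Eq. 2 therefore gives
$$\mathbf E_R\,\mathbb E_{\pi_\lambda}r(S_t,A_t)=\frac1N\sum_{H\in\mathcal H_t}\|W_H\|_2\,\mathbf E_R\big[\nu(H)\,z_H\tanh(z_H/\lambda)\big].\tag{10}$$
Every term is nonnegative. It remains to rule out that the policy steers itself to histories where $z_H$ is tiny.

Divide $[0,1]$ into cells of length $\eta=1/\lceil7(t+1)/\lambda\rceil$. Let $R^\circ$ round each reward to the midpoint of its cell. The rounding errors are i.i.d. uniform on $[-\eta/2,\eta/2]$ and independent of $R^\circ$. Define $z_H^\circ$ and $\nu^\circ$ from $R^\circ$ in the same way as $z_H$ and $\nu$.

Fix $H$ with $W_H\ne0$ and condition on $R^\circ$. For each prefix, $\zeta_u=z_{H_u}-z^\circ_{H_u}$ is a sum of independent centered uniform variables. It is symmetric, with variance $\sigma^2=\eta^2/24$ and fourth moment at most $3\sigma^4$.

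The Paley–Zygmund inequality gives $|\zeta_t|\ge\sigma/2$ with probability at least $3/16$. By symmetry, $|z_H|\ge\sigma/2$ with probability at least $3/32$. By Markov's inequality, $\sum_{u<t}|\zeta_u|>\lambda$ with probability at most $t\sigma/\lambda\le1/32$. Hence, with probability at least $1/16$, both
$$\nu(H)\ge e^{-2}\nu^\circ(H)\qquad\text{and}\qquad z_H\tanh(z_H/\lambda)\ge\frac{\sigma^2}{8\lambda}$$
hold, where we used $\tanh y\ge y/2$ on $[0,1]$.

Insert this into Eq. 10. Since $\sum_H\nu^\circ(H)=1$ and $\eta\ge\lambda/(8(t+1))$, the lemma follows. $\square$

## Appendix E: Proofs of Theorems 1 and 2

**Upper bounds.** Apply Lemma 1 with $\theta=\theta_\gamma$. By Def. 3, $\chi:=\gamma e^{\Psi^+(\theta_\gamma)/\theta_\gamma}\le1$, and
$$\gamma^t\,\mathbf E\,G_t\le e^{C\sqrt{t+1}}\chi^t\,n^{-\alpha_\gamma}.$$
If $\gamma<\gamma_c$, then $\chi<1$. Summing proves Thm. 2(a) and $\mathbf E\,\mathrm{Adv}_\gamma^*=O(n^{-1/2})$.

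For general $\gamma$, use this bound for $t\le\log n/\log(1/\gamma)$ and use $G_t\le\frac12$ afterwards. This gives
$$\mathbf E\,\mathrm{Adv}^*_\gamma\le e^{O(\sqrt{\log n})}\,n^{-\alpha_\gamma}.\tag{11}$$
By Markov's inequality, $\mathrm{Adv}^*_\gamma\le n^{-\alpha_\gamma+\varepsilon}$ with probability $1-o(1)$, for every $\varepsilon>0$.

**Lower bounds in expectation.** Since $\mathbf E\,\mathbb E_{\pi_{\rm unif}}r(S_t,A_t)=0$,
$$\mathbf E\,\mathrm{Adv}_\gamma(\pi_\lambda)=\sum_t\gamma^t\,\mathbf E\,\mathbb E_{\pi_\lambda}r(S_t,A_t).$$
By Lemma 3, every term is nonnegative, even conditionally on the transitions. For $\gamma\le\gamma_c$, keep the term $t=0$, where $\|W_H\|_2=\sqrt N$. For $\gamma>\gamma_c$, keep the term supplied by Lemma 2, where $\varepsilon$ is arbitrary. We obtain
$$\mathbf E\,\mathrm{Adv}_\gamma(\pi_\lambda)\ge\begin{cases}c\lambda\,n^{-1/2},&\gamma\le\gamma_c,\\ \lambda\,n^{-\alpha_\gamma-o(1)},&\gamma>\gamma_c.\end{cases}\tag{12}$$
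Taking $\lambda=1$ proves the statements of Thm. 1 about expectations.

**Lower bound in probability.** Let $\gamma>\gamma_c$. Take $t$ from Lemma 2 and fix transitions satisfying its conclusion. Let $Q$ be the action-value function of $\pi_{\rm unif}$ in the underlying MDP, and put $\Gamma=\frac12(Q(\cdot,+1)-Q(\cdot,-1))$. The state values of $\pi_{\rm unif}$ depend on the rewards only through $\bar r$, so $\Gamma-\Delta$ is a function of $\bar r$.

Let $\pi'$ play uniformly except at time $t$, when it plays the sign of $\langle W_H,\Gamma\rangle$. By Eq. 2,
$$\mathrm{Adv}_\gamma(\pi')=\frac{\gamma^t}{N|\mathcal H_t|}\sum_{H\in\mathcal H_t}|\langle W_H,\Gamma\rangle| .$$

Fix $H$ and a state $s$ maximizing $W_H$. Given $\bar r(s)$ and the rewards of all other states, the event $|\langle W_H,\Gamma\rangle|\le n^{-\varepsilon}\|W_H\|_\infty$ confines $\Delta(s)$ to an interval of length $2n^{-\varepsilon}$. The pair $(\bar r(s),\Delta(s))$ has density $2$ and $|\bar r(s)|\le\frac12$, so this event has probability at most $4n^{-\varepsilon}$.

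By Markov's inequality, with probability at least $1-8n^{-\varepsilon}$ the event occurs for at most half of the histories. In that case $\mathrm{Adv}_\gamma(\pi')\ge\frac12n^{-\alpha_\gamma-2\varepsilon}$. This completes the proof of Thm. 1.

**Proof of Theorem 2(b).** Put $g(\theta)=\Psi(\theta)/\theta+\log\gamma$. Then $g(\theta_\gamma)=0$ and $g'(\theta_\gamma)=I(\theta_\gamma)/\theta_\gamma^2>0$. For $\theta$ near $\theta_\gamma$ we have $\Psi(\theta)>0$, so Lemma 1 reads
$$\gamma^t\,\mathbf E\,G_t\le e^{C\sqrt{t+1}}\,n^{\Phi(\theta,\,t/\log n)},\qquad \Phi(\theta,\tau)=\frac1\theta-1+\tau g(\theta).$$
Let $\tau_\pm=(1\pm\varepsilon)/I(\theta_\gamma)$. Then
$$\Phi(\theta_\gamma,\tau_\pm)=-\alpha_\gamma,\qquad \partial_\theta \Phi(\theta_\gamma,\tau_\pm)=\pm\varepsilon/\theta_\gamma^2 .$$

Choose $\theta'$ slightly above $\theta_\gamma$, so that $g(\theta')>0$ and $\Phi(\theta',\tau_-)<-\alpha_\gamma$. The terms with $t<\tau_-\log n$ then sum to at most $n^{\Phi(\theta',\tau_-)+o(1)}$.

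Choose $\theta''$ slightly below $\theta_\gamma$, so that $g(\theta'')<0$ and $\Phi(\theta'',\tau_+)<-\alpha_\gamma$. For $t>\tau_+\log n$ and $n$ large, the bound decreases geometrically in $t$. These terms sum to at most $n^{\Phi(\theta'',\tau_+)+o(1)}$. $\square$

## Appendix F: Proof of Theorem 3

Part (a) follows from Eq. 12 together with Eq. 11, or with the bound $O(n^{-1/2})$ when $\gamma<\gamma_c$.

For part (b), fix a controller $\pi$ independently of the instance, and let $Z=\mathbb E_\pi r(S_t,A_t)$. For even $k$, $\mathbf E Z^k$ is the mean of $\prod_{i\le k}r(S_t^i,A_t^i)$ over $k$ runs that are independent given the instance. The runs do not depend on the rewards. Averaging over the rewards thus gives $0$ unless every final state is shared by at least two runs. In that case, at least $k/2$ runs meet a state visited by an earlier run.

Generate the runs in order, drawing each successor only when it is first needed. A run first meets the earlier ones either at its initial state or through a freshly drawn successor. It makes at most $t+1$ such draws, and the earlier runs cover at most $k(t+1)$ states. Its conditional probability of meeting them is therefore at most $y=k(t+1)^2/n$. Since $|r|\le\frac12$,
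$$\mathbf E Z^k\le2^{-k}\binom{k}{k/2}y^{k/2}\le y^{k/2}.$$

We have $|\Pi_L|\le(2L)^{mL}$. Let $k$ be the smallest even integer that is at least $mL\log(2L)$. Then
$$\mathbf E\max_{\pi\in\Pi_L}|\mathbb E_\pi r(S_t,A_t)|\le|\Pi_L|^{1/k}\sqrt y\le e\,(t+1)\sqrt{k/n}.$$
Multiply by $\gamma^t$ and sum over $t$, using $\sum_t(t+1)\gamma^t=(1-\gamma)^{-2}$ and $\mathbf E\,\mathbb E_{\pi_{\rm unif}}r(S_t,A_t)=0$. $\square$
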